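\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rs}{r_{\mathrm{seq}}}
\newcommand{\ro}{r_{\mathrm{one}}}
\newcommand{\rc}{r_{\mathrm{cc}}}

\title{Minimax Designs for Causal Effects on Restricted Mean Survival Time with Expensive Confounders:\\ Two Waves of Measurement Suffice and One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many cohort studies record survival and some confounders on everyone, but can afford the remaining confounders on only a few subjects. We determine, up to logarithmic factors, the minimax rate for the causal difference in restricted mean survival time (RMST) when both the estimator and the choice of whom to measure are optimized. The result holds for every cohort size and budget and for arbitrarily rare events. It is proved in H\"older models where the smoothness index of the outcome distribution is at most that of the propensity score and the covariate density. One regime of the rate is governed by triples of similar subjects and has no counterpart under random sampling. Two waves of measurement always attain the rate of the best fully sequential design. We also determine the minimax rate of one-wave designs, which include case-cohort and individually matched designs, and show that it can be slower by a power of the budget. Finally, we give a sharp condition on the numbers of cheap and expensive confounders under which the case-cohort design is rate-optimal.
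\end{abstract}

\section{Introduction}

\subsection{Causal Inference for Survival Data}
The restricted mean survival time (RMST) is the expectation of a survival time truncated at a horizon $\tau$. A difference in RMST compares one population under two exposures, and its causal meaning does not rest on proportional hazards. Estimating it from an observational cohort requires adjustment for confounders. Some confounders, such as age, are on file for everybody. Others need an assay or a chart review and can be obtained for only a small part of the cohort. The investigator must therefore decide whom to measure as well as how to analyze the measurements.

\subsection{Case-Cohort and Multiwave Study Designs}
The case-cohort design measures all cases and a random subcohort \cite{prentice}, possibly drawn within strata \cite{borgan}. For this and other two-phase designs there are information bounds \cite{nan}, efficient estimators of causal effects \cite{qiu}, and variance-minimizing sampling probabilities \cite{gilbert,tao}, recently also for $U$-statistics with a fixed kernel \cite{wang}.

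A multiwave design spends the budget in batches and lets each batch depend on the earlier ones \cite{mcisaac,chen}. In the existing theory, the early waves serve to estimate the best sampling probabilities, and the goal is the variance of an ideal one-wave design. All of these comparisons concern the constant in a root-$n$ rate.

\subsection{Causal Inference with Matching}
Ni, Lu and Lu \cite{ni} estimate the RMST difference by drawing a stratified case-cohort sample and then applying template matching \cite{silber} within it. With $d$ continuous matching variables, their theory needs the unexposed sample to grow faster than the $d$-th power of the template size. A loss of accuracy with dimension is typical of matching \cite{abadie,jin}, and under random sampling some loss is unavoidable. If the propensity score and the outcome regression have smoothness $\alpha$ and $\beta$, and $s=\alpha+\beta$, no estimator based on $n$ random subjects beats $n^{-1/2}\vee n^{-2s/(2s+d)}$ \cite{robins09}. Higher order influence functions attain this rate when the covariate density is smooth enough \cite{robins08,robins17}.

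These minimax results are the closest to ours, but they take the sample as given. In a two-phase study one can match on the cheap confounders before paying for the expensive ones, and can abandon a matched set as soon as its first members turn out to differ. The limits for random sampling then no longer apply.

\subsection{Motivating Example: Whom to Assay in a Large Cohort}
The Atherosclerosis Risk in Communities data analyzed in \cite{ni} contain 12,197 participants, of whom 1,567 were assayed. In a biobank the assayed fraction can be far smaller, and the budget may not even cover the cases. When confounders have to be assayed, how accurately can a causal effect be estimated, and by which design?

We answer this question up to logarithmic factors. Theorem \ref{thm:seq} gives the minimax rate over all sequential designs and all estimators, and shows that two waves attain it. Theorem \ref{thm:one} gives the minimax rate over one-wave designs. The two rates can differ by a power of the budget (Corollary \ref{cor:gap}). Both include a regime in which the scarce resource is the number of matched triples, whereas the rate under random sampling is determined by pairs. Theorem \ref{thm:cc} and Corollary \ref{cor:cc} locate the case-cohort design among all designs.

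The proofs use several known ideas. These are truncated multiresolution expansions of polynomial functionals \cite{kerk,tchetgen,robins08}, the multilevel Monte Carlo principle of sampling small terms less often \cite{giles}, and priors built from bumps with random signs \cite{birge,robins09}. The new elements are the designs that estimate every term of such an expansion within budget, and the two-scale priors that show their optimality.

\section{Materials and Methods}

\subsection{Notation and Assumptions}
The cohort consists of $N$ independent and identically distributed subjects. Each has an exposure $A\in\{0,1\}$ and confounders $X=(V,Z)\in[0,1]^p\times[0,1]^q$, where $V$ is cheap, $Z$ is expensive, $p,q\ge1$ and $d=p+q$. The potential survival times are $T_0^0$ and $T_0^1$, the actual one is $T_0=T_0^A$, and $C$ is a censoring time. We choose the time unit so that $\tau=1$. Follow-up yields $T=\min(T_0,C,1)$ and $\delta=I(T_0<C\wedge1)$, and a subject with $\delta=1$ is a case. The estimand is the average treatment effect in the treated (ATT),
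\[
\Delta=\E(T_0^1\wedge1-T_0^0\wedge1\mid A=1).
\]

Let $\pi_a(x)$ be the joint density of $(A,X)$ at $(a,x)$, and let $F_a(t\mid x)=\pr(T_0\le t\mid A=a,X=x)$. The H\"older ball $\mathcal H(\gamma,L)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, those of the highest order being H\"older continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Fix $0<\beta\le\alpha$ and $L\ge3$, and let $\kappa\le1/4$. The model $\mathcal P$ is defined by three assumptions.

\begin{assumption}\label{as:causal}
There is no interference between subjects, each exposure level has one version, and $(T_0^0,T_0^1)\indep A\mid X$.
\end{assumption}

\begin{assumption}\label{as:cens}
$C\indep(X,T_0^0,T_0^1)\mid A$, $\pr(T=1\mid A)\ge1/L$, and $\pr(\delta=1)=\kappa$.
\end{assumption}

This is the censoring assumption of \cite{ni}, with independence extended to $X$.

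\begin{assumption}\label{as:smooth}
For $a=0,1$, $\pi_a\in\mathcal H(\alpha,L)$ and $\pi_a\ge1/L$. The function $F_a(t\mid x)$ is continuous in $t$ and vanishes at $t=0$, and $\kappa^{-1}F_a(t\mid\cdot)\in\mathcal H(\beta,L)$ for every $t\le1$.
\end{assumption}

Thus the covariate density and the propensity score have smoothness $\alpha$, and the risk of an event has smoothness $\beta$. We write
\[
s=\alpha+\beta,\qquad D=\kappa N,
\]
and assume that the expected number of cases $D$ is at least one. The event rate $\kappa$ may tend to zero. Since $|\Delta|\le L\kappa$, errors are measured in units of $\kappa$. We treat $\alpha,\beta,L$ and $\kappa$ as known. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(p,q,\alpha,\beta,L)$. All cubes are dyadic.

\subsection{Two-Phase Sampling}
Phase one reveals $(V,T,\delta)$ for the whole cohort. Measuring a subject reveals $(A,Z)$. Every result below holds equally if $A$ is already known at phase one.

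A \emph{sequential design} repeatedly uses the data seen so far, and possibly independent randomization, to choose another subject to measure or to stop. It has budget $n\in[1,N]$ if the expected number of measurements is at most $n$ throughout $\mathcal P$. A \emph{one-wave design} chooses all of its subjects from the phase-one data. A \emph{two-wave design} may choose a second batch after seeing the first. Define
\[
\mathcal R_{\mathrm{seq}}=\inf_{\text{design}}\ \inf_{\hat\Delta}\ \sup_{\mathcal P}\ \kappa^{-1}\{\E(\hat\Delta-\Delta)^2\}^{1/2},
\]
where the first infimum is over sequential designs with budget $n$. Define $\mathcal R_{\mathrm{one}}$ and $\mathcal R_{\mathrm{two}}$ in the same way for one and two waves.

A \emph{case-cohort design} measures every case and a subcohort, which subjects enter independently with a probability that is an arbitrary fixed function of $V$. Let $\mathcal R_{\mathrm{cc}}$ be the minimax risk over such designs with expected subcohort size at most $n$.

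\subsection{Counting Matched Sets}
For a target accuracy $\epsilon\in(0,1]$, put
\[
R=\epsilon^{-2},\qquad h=\epsilon^{1/s},\qquad \phi_M(t)=t^q\max(1,Mt^p).
\]
Among $M$ subjects, a well-chosen cube of side $t$ in the space of $V$ contains about $\max(1,Mt^p)$. Each of them agrees with a given value of $Z$ to within $t$ with probability about $t^q$. Hence $\phi_M(t)$ is the number of matches at scale $t$ that one measurement can expect to find among $M$ candidates. Consider the conditions
\begin{align}
& n\wedge D\ge R, \tag{C1}\\
& n^2h^q\ge R, \tag{C2}\\
& DNh^d\ge R, \tag{C3}\\
& n\phi_D(h)\ge R, \tag{C4}\\
& n\phi_N(y)\phi_D(z)\ge R\quad\text{whenever } 0<y\le z\le1 \text{ and } y^{2\alpha+\beta-\gamma}z^{\gamma}\ge\epsilon, \tag{C5$_\gamma$}
\end{align}
where $\gamma$ is $\alpha$ or $\beta$. Condition (C1) counts cases, (C2) to (C4) count pairs, and (C5$_\gamma$) counts triples. Each condition becomes weaker as $\epsilon$ grows. The first four state that $\epsilon$ is at least, respectively,
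\[
r_1=(n\wedge D)^{-\frac12},\quad r_2=n^{-\frac{2s}{2s+q}},\quad r_3=(DN)^{-\frac{s}{2s+d}},\quad
r_4=\min\Big\{(nD)^{-\frac{s}{2s+d}},\,n^{-\frac{s}{2s+q}}\Big\}.
\]
Let $r_5(\gamma)$ be the infimum of the $\epsilon$ satisfying (C5$_\gamma$). On the logarithmic scale it is the value of a piecewise linear problem in two variables. Set
\[
\rs=\max\{r_1,r_2,r_3,r_4,r_5(\beta)\},\qquad \ro=\max\{r_1,r_2,r_3,r_4,r_5(\alpha)\}.
\]
Since $y^{2\alpha}z^\beta\le y^sz^\alpha$ for $y\le z$, (C5$_\alpha$) implies (C5$_\beta$), and $\rs\le\ro$.

\subsection{Matching Before Measuring}

\subsubsection{Reduction to matched sets}
Let $\ell_a(x)=\kappa^{-1}\int_0^1(1-t)F_a(dt\mid x)$. By Assumption \ref{as:causal},
\begin{equation}\label{eq:id}
\frac{\Delta}{\kappa}=\frac{\int\pi_1\ell_0-\int\pi_1\ell_1}{\pr(A=1)}.
\end{equation}
The products $\pi_a\ell_a$ are weighted densities of cases. We write $\pi_1\ell_0=(\pi_0\ell_0)\pi_1/\pi_0$ and expand $1/\pi_0$ around a pilot estimate, keeping a fixed number $K$ of terms (Appendix \ref{app:upper}). This leaves integrals $\int f_1\cdots f_k$ with $k\le K+1$, in which $f_1$ is a weighted density of cases and the other factors are weighted densities of arbitrary subjects. Put $s_1=\beta$ and $s_j=\alpha$ for $j\ge2$.

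\begin{lemma}\label{lem:dec}
Let $2\le k\le K+1$ and $f_j\in\mathcal H(s_j,L')$ with $L'\lesssim1$. Then $\int f_1\cdots f_k$ is an absolutely convergent sum of terms
\[
\theta=\int g_1\cdots g_k,\qquad g_j(x)=\int \mathcal K_j(x,x')f_j(x')\,dx',
\]
whose kernels do not depend on the $f_j$. Each term has dyadic scales $h_1,\dots,h_k\le1$, of which the two smallest are equal, and each list of scales occurs $O(1)$ times. Moreover $\|g_j\|_\infty\lesssim h_j^{s_j}$, $|\mathcal K_j|\lesssim h_j^{-d}$, and $\mathcal K_j(x,x')=0$ unless $x$ and $x'$ share a cube of side $h_j$.
\end{lemma}

Appendix \ref{app:dec} contains the proof. We call $\sigma=\prod_jh_j^{s_j}$ the \emph{size} of a term, and estimate only the terms with $\sigma\ge\epsilon$.

\subsubsection{Estimation from random windows}
Put $c_0=1/(2K+4)$. Cut from the cohort disjoint blocks $0,\dots,K+1$ whose sizes are independent Poisson variables with mean $c_0N$. If the sizes add up to more than $N$, measure nobody and report zero. This has probability $O(1/N)$, and our final estimator of $\Delta/\kappa$ is bounded, so the analysis may ignore it and treat the supply of subjects as unlimited.

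Keep only the cases in block 1, and put $N_1=D$ and $N_j=N$ for $j\ne1$. Give each subject an independent uniform variable $U$. For $M_j\le N_j$, \emph{stream $j$ at rate $M_j$} consists of the members of block $j$ with $U\le M_j/N_j$. The streams are independent Poisson processes, and the covariates in stream $j$ have intensity $O(M_j)$. We say that stream $j$ \emph{carries} $f_j$ if a known function $W_j$ of a subject's data satisfies $|W_j|\lesssim1$ and
\[
\E\sum_{\text{stream }j}W_j\,g(X)=c_0M_j\int f_jg\quad\text{for all bounded }g.
\]
Then $\hat g_j(x)=(c_0M_j)^{-1}\sum_{\text{stream }j}W_j\mathcal K_j(x,X)$ is unbiased for $g_j(x)$.

Next draw $\nu$ independent, uniformly distributed cubes $\mathcal W_1,\dots,\mathcal W_\nu$ of side $w$ in $[0,1]^p$. These \emph{windows} act as a template, in that they fix where matching takes place. We estimate a term by
\begin{equation}\label{eq:est}
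\hat\theta=\frac1{\nu w^p}\sum_{l=1}^{\nu}\int_{\mathcal W_l\times[0,1]^q}\hat g_1(x)\cdots\hat g_k(x)\,dx.
\end{equation}
This is a weighted sum over matched sets with one member from each stream. A subject need not be measured if it is already known to belong to no such set.

\begin{lemma}\label{lem:term}
Consider a term of size $\sigma\ge\epsilon$, and suppose that stream $j$ carries $f_j$ for each $j$. In each situation below there is a choice of $(\nu,w,M_1,\dots,M_k)$ for which $\hat\theta$ is unbiased, has variance $O(\epsilon^2)$, and can be computed from the stated design. The designs do not depend on the $W_j$.
\begin{enumerate}
\item[(a)] Under \textup{(C1)--(C4)} and \textup{(C5$_\beta$)}: a two-wave design with budget $O(n)$.
\item[(b)] Under \textup{(C1)--(C4)} and \textup{(C5$_\alpha$)}: a one-wave design with budget $O(n)$.
\item[(c)] If $n\ge D\ge R$ and $nDh^d\ge R$: the case-cohort design with subcohort $\{U\le n/N\}$.
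\end{enumerate}
\end{lemma}

The designs are specified in Appendix \ref{app:term}. In (a), the first wave checks which pairs that match on $V$ also match on $Z$, and the second wave finds further partners for those pairs only.

\subsection{Minimax Rates}
Adding up the estimated terms gives an estimator of $\Delta$. The following theorems show that no design and estimator can improve on it by more than a logarithmic factor. In each of them, $b$ is a constant.

\begin{theorem}\label{thm:seq}
Under Assumptions \ref{as:causal} to \ref{as:smooth}, for all $1\le n\le N$ and $1\le D\le N/4$,
\[
\rs(\log N)^{-2}\lesssim\mathcal R_{\mathrm{seq}}\le\mathcal R_{\mathrm{two}}\lesssim\rs(\log N)^b.
\]
\end{theorem}

\begin{theorem}\label{thm:one}
Under the same conditions, $\ \ro(\log N)^{-2}\lesssim\mathcal R_{\mathrm{one}}\lesssim\ro(\log N)^b$.
\end{theorem}

\begin{theorem}\label{thm:cc}
If in addition $n\ge D$, then $\rc\lesssim\mathcal R_{\mathrm{cc}}\lesssim\rc(\log N)^b$, where $\rc=D^{-1/2}\vee(nD)^{-s/(2s+d)}$.
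\end{theorem}

The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}. For $n=N\asymp D$, all three rates reduce to the known rate $N^{-1/2}\vee N^{-2s/(2s+d)}$.

\section{Comparison of Designs}

\subsection{Benefit of a Second Wave}

\begin{corollary}\label{cor:gap}
If $\beta=\alpha$, then $\ro=\rs$. If $\beta<\alpha$, then for every $q\ge1$ and all sufficiently large $p$, there are $c>0$ and powers $D$ and $N$ of $n$ such that $\ro\ge n^c\rs$ for all large $n$.
\end{corollary}

In the second situation, two waves beat every one-wave design by a power of $n$, however that design is stratified, clustered or matched. The reason is that the hardest triples consist of a case, a close partner, and a more distant third subject. Finding the third subject takes many measurements. A one-wave design must pay for them around every candidate pair, although most pairs will prove to disagree on $Z$.

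Table \ref{tab:rates} evaluates the rates in three settings. In the first, the rate is $n^{-1/2}$ with twelve confounders, where a random sample of size $n$ analyzed alone gives $n^{-1/4}$. In the second, triples determine the rate, with extremal scales $y=z=n^{-1/8}$. In the third, one wave is suboptimal, with extremal scales $y=n^{-6/17}$ and $z=n^{-3/17}$.

\begin{table}[hbt!]
\centering
\caption{Orders of the minimax rates in three settings.\label{tab:rates}}
\begin{tabular}{ccccccccc}
\toprule
$\alpha$ & $\beta$ & $p$ & $q$ & $D$ & $N$ & $\max(r_1,\dots,r_4)$ & $\rs$ & $\ro$\\
\midrule
$1$ & $1$ & $8$ & $4$ & $n^3$ & $4n^3$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$1$ & $1$ & $16$ & $1$ & $n^2/4$ & $n^2$ & $n^{-8/21}$ & $n^{-3/8}$ & $n^{-3/8}$\\
$1/3$ & $1/6$ & $34$ & $1$ & $n^6$ & $n^{12}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-4/17}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality of the Case-Cohort Design}
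A common choice, made in the simulations of \cite{ni}, is a subcohort about as large as the set of cases. Its budget is $2D$ and its rate is $\rc=D^{-1/2}\vee D^{-2s/(2s+d)}$.

\begin{corollary}\label{cor:cc}
Let $N=D^\lambda$ for a fixed $\lambda>1$, let $D\to\infty$, and consider designs with budget $2D$. If $p\le q+2(\alpha+\beta)$, the case-cohort design is minimax among all sequential designs, up to logarithmic factors. If $p>q+2(\alpha+\beta)$, a one-wave design beats every case-cohort design by a power of $D$.
\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}.

\section{Discussion}
When confounders are expensive and only smoothness is assumed, the design determines the rate at which a causal effect can be estimated. A second wave can improve that rate, and further waves cannot. The gain does not come from learning unknown features of the population. It comes from learning which particular subjects match.

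Our results concern worst-case rates. We have not optimized the constants or the logarithms, and we do not construct confidence intervals. Our examples of a gap between one and two waves have small exponents and many cheap covariates, so they do not establish a practical benefit at ordinary sample sizes. The designs also require the smoothness indices to be known.

Two extensions are not settled here. If $\beta>\alpha$, the upper bounds apply with $\beta$ replaced by $\alpha$, but we do not claim that they are sharp. If censoring depends on $X$, the estimand is no longer linear in the density of the cases, and matched sets with several cases may add further regimes.

\appendix

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}
Let $P_l$ be the $L^2$ projection onto the functions that are polynomials of degree at most $\lfloor\alpha\rfloor$ on each cube of side $2^{-l}$, and put $P_{-1}=0$. Define $\tilde P_l$ in the same way with degree $k\lfloor\alpha\rfloor$. Their kernels are $O(2^{ld})$ and vanish unless both arguments share a cube of side $2^{-l}$. By Taylor's theorem, $P_lf_j$ and $\tilde P_lf_j$ are uniformly within $O(2^{-ls_j})$ of $f_j$. Therefore
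\[
\int\prod_jf_j=\sum_{l_1,\dots,l_k\ge0}\int\prod_j(P_{l_j}-P_{l_j-1})f_j,
\]
and the series converges absolutely.

For each multi-index, let $i$ be the last position at which the level is maximal, and let $l^*=\max_{j\ne i}l_j$. Given $i$ and $(l_j)_{j\ne i}$, the possible values of $l_i$ are the integers from $l^*$ or from $l^*+1$ onward. Summing over them turns the $i$-th factor into $f_i-P_{l'}f_i$ with $l'\in\{l^*-1,l^*\}$. The product of the other factors lies in the range of $\tilde P_{l^*}$, so the integral is unchanged if the $i$-th factor is replaced by $(\tilde P_{l^*}-P_{l'})f_i$. All claims now hold with $h_j=2^{-(l_j-1)_+}$ for $j\ne i$ and $h_i=2^{-(l^*-1)_+}$. \qed

\section{Proof of Lemma \ref{lem:term}}\label{app:term}

\paragraph{Step 1: the variance.}
For a nonempty $S\subseteq\{1,\dots,k\}$, let $h_S=\min_{j\in S}h_j$, and let $S^-$ be $S$ without one index attaining this minimum. Put
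\[
u_j=M_jh_j^d,\qquad J_S=h_S^{-d}\prod_{j\in S}u_j=\prod_{j\in S}M_j\prod_{j\in S^-}h_j^d .
\]
Independence of the streams and windows gives $\E\hat\theta=\theta$. By the covariance formula for Poisson sums, $\mathrm{cov}\{\hat g_j(x),\hat g_j(x')\}$ is $O(1/u_j)$ if $x,x'$ share a cube of side $h_j$, and is zero otherwise. Since the $g_j$ are bounded, the product $\hat g=\prod_j\hat g_j$ satisfies
\[
|\mathrm{cov}\{\hat g(x),\hat g(x')\}|\lesssim\sum_{S\ne\emptyset}\frac{I(x,x'\text{ share a cube of side }h_S)}{\prod_{j\in S}u_j}.
\]
Hence $\mathrm{var}(\int\hat g)\lesssim\sum_S1/J_S$. The average of $\hat g$ over a fixed window has mean $O(\sigma)$ and variance $O(\sum_S1/\{J_S(w\vee h_S)^p\})$. Conditioning on the streams, we obtain
\begin{equation}\label{eq:var}
\mathrm{var}(\hat\theta)\lesssim\frac{\sigma^2}{\nu}+\sum_{S\ne\emptyset}\frac1{J_S}\Big\{1+\frac1{\nu(w\vee h_S)^p}\Big\}.
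\end{equation}

\paragraph{Step 2: an inequality for the scales.}
Let $\bar h=\sigma^{1/s}\ge h$. The smallest scale $y$ occurs twice, so $\sigma\le y^s$. Also $(\prod_jh_j)^\alpha=\sigma h_1^{\alpha-\beta}$. Thus
\begin{equation}\label{eq:scales}
h_j\ge\bar h\ \text{ for all }j,\qquad\prod_jh_j\ge\bar h^2 .
\end{equation}
Let $\psi$ be a minimum of finitely many positive multiples of power functions, and suppose that $\psi(1)\ge\lambda\ge1$ and $\psi(\bar h)\ge1/\lambda$. We claim that
\begin{equation}\label{eq:psi}
\prod_{j\in S^-}\psi(h_j)\ge1/\lambda\quad\text{for every }S\ne\emptyset.
\end{equation}
This is clear if $\bar h=1$. Otherwise write $h_j=\bar h^{e_j}$, where $e_j\in[0,1]$ and $\sum_je_j\le2$. Concavity of $e\mapsto\log\psi(\bar h^e)$ gives $\psi(h_j)\ge\lambda^{1-2e_j}$. The index removed from $S$ has the largest $e_j$, so
\[
\sum_{j\in S^-}(1-2e_j)\ge(|S|-1)\Big(1-\frac4{|S|}\Big)=\frac{(|S|-2)^2}{|S|}-1\ge-1,
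\]
which proves the claim.

By (C4), either $nDh^d\ge R$ or $nh^q\ge R$. Step 3 treats the first case and Steps 4 to 7 the second.

\paragraph{Step 3: the case $nDh^d\ge R$.}
If $n\ge D$, take $w=1$, $\nu=\lceil R\rceil$, $M_1=D$, and $M_j=n$ for $j\ge2$. Applying \eqref{eq:psi} with $\psi(t)=nt^d$ and $\lambda=D/R$ gives $J_S\ge D\prod_{S^-}nh_j^d\ge R$, so \eqref{eq:var} is $O(1/R)$. Every member of a stream is a case or has $U\le n/N$. This proves (c), and also (a) and (b) in this situation.

If $n<D$, take $\nu=\lceil\sigma^2R\rceil\le2\sigma^2R$, and let $w$ be the smallest dyadic number with $\nu w^p\ge n/D$. Put
\[
v_j=1\wedge\nu(w\vee h_j)^p,\qquad M_j=n/v_j\le D.
\]
The members of stream $j$ that can enter \eqref{eq:est} have $V$ in a set of volume at most $v_j$, determined by the windows. Measuring all of them in one wave costs $O(M_jv_j)=O(n)$ in expectation.

With $\lambda=n/R$, we have $u_j\gtrsim\psi(h_j)$ for $\psi(t)=\min(Dt^d,\lambda\sigma^{-2}t^q)$. Here $\psi(1)\ge\lambda$ and $D\bar h^d\ge1/\lambda$. By (C2),
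\[
\lambda\sigma^{-2}\bar h^q=\lambda\bar h^{q-2s}\ge\min(\lambda,nh^q)\ge1/\lambda .
\]
So \eqref{eq:psi} applies. The summand for $S$ in \eqref{eq:var} is at most a constant times $1/(n\prod_{S^-}u_j)\lesssim1/R$, and $\sigma^2/\nu\le1/R$.

\paragraph{Step 4: the design when $nh^q\ge R$.}
Put
\[
M_j=\min\{N_j,\max(R,h_j^{-d})\},\qquad b_j=M_jh_j^p,\qquad H=\{j:N_jh_j^d<1\}.
\]
Then $M_j\ge R$. For $j\in H$ we have $M_j=N_j$ and $u_j<1$, and for $j\notin H$ we have $u_j\ge1$. By \eqref{eq:scales} and (C3), the product of $N_jh_j^d$ over any four indices is at least
\begin{equation}\label{eq:four}
DN^3h^{2d}\ge(DNh^d)^2\ge1 .
\end{equation}
Hence $|H|\le3$.

We next check that $J_S\ge R$ for all $S$. If $S\subseteq H$, then $J_S\ge D\prod_{S^-}Nh_j^d$, and \eqref{eq:psi} applies with $\psi(t)=Nt^d$ and $\lambda=D/R$. If $S$ meets $H$, then $J_S\ge J_{S\cap H}$. If it does not, then $J_S\ge\min_jM_j\ge R$.

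If $H\subseteq\{1\}$, set $\rho=0$. Otherwise $H$ contains every index with the smallest scale $y$. We can then write $H=\{i,i'\}$ or $H=\{i,i',m\}$, where $h_i=h_{i'}=y$ and $i\ne1$, and we set $\rho=R/J_H\le1$. Call the term \emph{exceptional} if $H=\{1\}$, or if $m=1$ and $D<J_H$. Take
\[
\nu=\lceil R/(b_1\wedge1)\rceil\ \text{ for an exceptional term},\qquad\nu=\lceil R\rceil\ \text{ otherwise}.
\]
Let $w$ be the smallest dyadic number with $w\ge y$ and $\nu w^p\ge\rho$. Then either $w=y$ or $\nu w^p\lesssim\rho$.

To bound \eqref{eq:var}, it remains to show that $\nu J_S(w\vee h_S)^p\ge R$. The quantity
\[
J_S(w\vee h_S)^p=h_S^{-q}(1\vee w/h_S)^p\prod_{j\in S}u_j
\]
is at least one if $S\cap H=\emptyset$, and otherwise is at least its value for $S\cap H$. So we may assume $S\subseteq H$. For an exceptional term and $S=\{1\}$, the bound follows from $\nu b_1\ge R$. In all other cases it follows from $\nu w^p\ge\rho$ and $J_S\ge J_H$. The last inequality is clear if $S$ contains $i$ or $i'$. If $S=\{m\}$ with $m\ne1$, then $J_S=N=J_{\{i\}}\ge J_H$. If $S=\{m\}=\{1\}$ and the term is not exceptional, then $J_S=D\ge J_H$. Thus $\mathrm{var}(\hat\theta)\lesssim1/R$.

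\paragraph{Step 5: two consequences of (C5).}
In this step $y\le z\le1$ are any numbers with $y^sz^\alpha\ge\epsilon$. Put $\Phi(y,z)=\max\{\phi_N(y)z^q,DN(yz)^d\}$. We claim that
\begin{align}
\text{(C5$_\beta$)}&\ \Longrightarrow\ n\phi_D(y)\phi_N(z)\ge R,\label{eq:c5b}\\
\text{(C5$_\alpha$)}&\ \Longrightarrow\ n\Phi(y,z)\ge R.\label{eq:c5a}
\end{align}
For \eqref{eq:c5b}, let $t=(yz)^{1/2}$. Then $t^{2\alpha+\beta}\ge y^sz^\alpha\ge\epsilon$, and
\[
\phi_D(y)\phi_N(z)\ge t^{2q}\max(1,Nt^p,DNt^{2p})=\phi_N(t)\phi_D(t).
\]
For \eqref{eq:c5a}, note that $\Phi(y,z)=\phi_N(y)\phi_D(z)$ unless $Ny^p<1<Dz^p$. In that case replace $(y,z)$ by $(ty,z/t)$, and increase $t$ from one until one of these two inequalities becomes an equality. This keeps the scales in order, leaves $\Phi$ unchanged, and increases $y^sz^\alpha$. So (C5$_\alpha$) applies.

These claims cover the smallest scale $y$ together with $z=h_j$ for any $j\notin\{i,i'\}$, because $\epsilon\le\sigma\le y^sh_j^\alpha$.

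\paragraph{Step 6: the cost in one wave.}
For a cube $B$ of side $y$ inside a window, let $\mathcal M_j(B)$ be the list of members of stream $j$ whose $V$ lies in the cube of side $h_j$ containing $B$. Its expected length is $O(b_j)$. Call $B$ \emph{active} if $\mathcal M_j(B)$ is nonempty for all $j\in H$. This is known at phase one, and $\hat g$ vanishes over an inactive cube. The one-wave design measures all lists of all active cubes.

We bound the expected number of measurements in each stream $j$. If $M_j=R$, it is $O(R)=O(n)$. Otherwise $M_j\le h_j^{-d}$, and so
\begin{equation}\label{eq:b}
b_j\le h_j^{-q}\le h^{-q}\le n/R .
\end{equation}

Suppose first that $h_j\ge w$, so that each window has a single list from stream $j$. If $\nu=\lceil R\rceil$, the cost is $O(Rb_j)=O(n)$. Otherwise the term is exceptional and $\nu b_1\lesssim R$, which settles $j=1$. For $j\ne1$, the list is measured only if some list of stream 1 for that window is nonempty. The cost is then at most a constant times
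\[
\nu D(w\vee h_1)^pb_j\lesssim(\nu b_1+D\rho)b_j\lesssim Rb_j\le n .
\]

Now suppose that $h_j<w$. Then $|H|\ge2$ and $\nu w^p\lesssim\rho$. We can count either all members of the stream in the windows, or the lists of the active cubes. The cost is therefore at most a constant times each of
\begin{equation}\label{eq:cost}
\rho M_j\qquad\text{and}\qquad\rho y^{-p}\,b_j\prod_{l\in H\setminus\{j\}}(b_l\wedge1).
\end{equation}
Here $\rho y^{-p}$ equals $R/(b_ib_{i'}y^q)$ if $|H|=2$, and $R/(b_ib_{i'}b_my^qh_m^q)$ if $|H|=3$. There are four possibilities.
\begin{enumerate}
\item[(i)] $|H|=2$ and $j\in H$. The second bound in \eqref{eq:cost} is at most $Ry^{-q}\le n$.
\item[(ii)] $|H|=3$ and $j\notin H$. By \eqref{eq:scales}, \eqref{eq:four} and $Ny^d<1$, the first bound is at most
\[
\frac{R}{DN^2(yh_mh_j)^d}\le\frac{RNy^d}{DN^3h^{2d}}\le R.
\]
\item[(iii)] $|H|=3$ and $\{j,j'\}=\{i,i'\}$. The second bound equals $R/\{\phi_{N_{j'}}(y)\phi_{N_m}(h_m)\}$. If $m=1$, then $y^{2\alpha}h_m^\beta\ge\sigma\ge\epsilon$, and this is at most $n$ by (C5$_\beta$). If $m\ne1$, it is at most $n$ by \eqref{eq:c5b}.
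\item[(iv)] $|H|=2$ and $j\notin H$, or $|H|=3$ and $j=m$. Put $z=h_j$. The first bound is at most $R/\{DN(yz)^d\}$. Since $b_i=Ny^p$, the second is at most $R/\{\phi_N(y)z^q\}$. The cost is thus $O(R/\Phi(y,z))$, which is $O(n)$ by \eqref{eq:c5a}.
\end{enumerate}
This proves (b).

\paragraph{Step 7: the cost in two waves.}
Only (iv) needed (C5$_\alpha$) rather than (C5$_\beta$). Postpone the streams covered by (iv), and measure the others as in Step 6. Call an active cube $B$ \emph{successful} if some cube of side $y$ in $B\times[0,1]^q$ contains members of both stream $i$ and stream $i'$. The first wave determines this, and $\hat g_i\hat g_{i'}$ vanishes over an unsuccessful active cube. The second wave measures the postponed lists of the successful cubes.

The expected number of successful cubes is $O(\rho y^{-d}u_iu_{i'})$, by a count that involves only streams $i$ and $i'$. This is $O(R)$ if $|H|=2$ and $O(R/u_m)$ if $|H|=3$. By independence, a postponed stream costs $O(Rb_j)$ in the first case and $O(Rb_m/u_m)=O(Rh_m^{-q})$ in the second. Both are $O(n)$ by \eqref{eq:b}, which proves (a). \qed

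\section{Proof of the Upper Bounds in Theorems \ref{thm:seq} to \ref{thm:cc}}\label{app:upper}
Let $\epsilon\le1$ satisfy the conditions of the relevant part of Lemma \ref{lem:term}.

\paragraph{Pilot estimates.}
Measure stream 0 at rate $R$ in the first wave. Outside an event of probability $O(1/R)$, it contains at least a constant times $R$ subjects from each exposure group. Let $\hat P$ be its exposed fraction. Let $\hat G_a$ be the Kaplan--Meier estimator of $G_a(t)=\pr(C>t\mid A=a)$ from its members with $A=a$. Raise both estimates to $1/L$ where they are smaller, and set them to one if they are undefined.

Theorem 1 of \cite{blm} states the following. Suppose that a survival function $G$ is estimated by the Kaplan--Meier method from $m$ observations, independently censored by a variable with survival function $S$. Then, for an absolute constant $c$ and all $u>0$,
\[
\pr\{\sqrt m\,\sup_tS(t)|\hat G(t)-G(t)|>u\}\le2.5\exp(-2u^2+cu).
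\]
We apply it with $T_0$ as the censoring variable. Together with Assumption \ref{as:cens} and the binomial variance, it gives
\begin{equation}\label{eq:pilot}
\E\{\hat P-\pr(A=1)\}^2+\E\sup_{t<1}|\hat G_a(t)-G_a(t)|^2\lesssim1/R .
\end{equation}

Put $\iota=(\alpha\wedge1)/(4d)\le1/8$ and $K=\lceil1/(2\iota)\rceil$. Estimate $\pi_0$ by a histogram on cubes of side $\asymp R^{-1/(4d)}$. By Hoeffding's inequality, all cell frequencies are within $R^{-3/8}$ of their means with probability $1-O(1/R)$. The uniform error of the histogram is then $O(R^{-\iota})$. Let $\hat\pi_0$ be its nearest point, in the uniform norm, in a fixed finite $R^{-\iota}$-net of $\{f\in\mathcal H(\alpha,L):f\ge1/L\}$. Then $\E\|\hat\pi_0-\pi_0\|_\infty^{2K}\lesssim1/R$.

\paragraph{Expansion.}
Condition on the pilot, and put
\[
\chi_a(t)=\frac{(1-t)G_a(t)}{\hat G_a(t)},\qquad\tilde\ell_a(x)=\kappa^{-1}\int_0^1\chi_a(t)F_a(dt\mid x).
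\]
The function $\chi_a$ has total variation $O(1)$, so integration by parts shows that $\tilde\ell_a\in\mathcal H(\beta,L')$ with $L'\lesssim1$. By \eqref{eq:pilot}, replacing $\ell_a$ by $\tilde\ell_a$ and $\pr(A=1)$ by $\hat P$ changes \eqref{eq:id} by $O(\epsilon)$ in root mean square.

By Assumption \ref{as:cens}, stream 1 carries $\pi_a\tilde\ell_a$ with weight $I(A=a)\delta(1-T)/\hat G_a(T)$. So $\int\pi_1\tilde\ell_1$ has an unbiased estimator with variance $O(1/R)$, computed from stream 1 at rate $R$. For the other integral, put $f_1=\pi_0\tilde\ell_0$, $f_2=\pi_1/\hat\pi_0$, and $f_j=\pi_0/\hat\pi_0$ for $j\ge3$. These functions satisfy the hypotheses of Lemma \ref{lem:dec}. Stream 2 carries $f_2$ with weight $A/\hat\pi_0(X)$, and stream $j\ge3$ carries $f_j$ with weight $(1-A)/\hat\pi_0(X)$. The geometric series gives
\[
\int\pi_1\tilde\ell_0=\sum_{l=0}^{K-1}\int f_1f_2(1-f_3)^l+\int\pi_1\tilde\ell_0(1-f_3)^K .
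\]
The last integral is $O(\epsilon)$ in root mean square. The sum is a fixed linear combination of the integrals $\int f_1\cdots f_k$ with $2\le k\le K+1$.

Expand each of these by Lemma \ref{lem:dec}. There are $O((1+l)^k)$ terms of size at least $2^{-l}$, and $R\le N$. Hence the terms of size below $\epsilon$ sum to $O(\epsilon\log^{K+1}N)$, and $O(\log^{K+1}N)$ terms remain. Estimate the remaining terms by Lemma \ref{lem:term}, substitute in \eqref{eq:id}, and truncate the result to $[-L,L]$. By Minkowski's inequality, the root mean squared error for $\Delta/\kappa$ is $O(\epsilon\log^{K+1}N)$.

\paragraph{Budget.}
The designs for the separate terms depend neither on the pilot nor on each other, so their first waves can be merged, as can their second waves. The expected number of measurements is at most $tn$, where $1\le t\lesssim\log^{K+1}N$. If (C1)--(C5$_\gamma$) hold for $(n,\epsilon)$ and $t\epsilon\le1$, they also hold for $(n/t,t\epsilon)$. We therefore run the construction with $n/t$ in place of $n$, and with accuracy $2t\rs$ or $2t\ro$. If that number exceeds one, we measure nobody and report zero. This proves the upper bounds in Theorems \ref{thm:seq} and \ref{thm:one}.

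For Theorem \ref{thm:cc}, take $\epsilon=\rc$ and use Lemma \ref{lem:term}(c). Every subject used, including those in the pilot, is a case or has $U\le n/N$. \qed

\section{Proof of the Lower Bounds in Theorems \ref{thm:seq} to \ref{thm:cc}}\label{app:lower}
It suffices to treat the setting in which $A$ is known at phase one. Write $\Lambda=\log N$.

\paragraph{Step 1: a submodel.}
Let there be no censoring, and let $X$ be uniform. Independently of $X$, give each subject one of the labels $1,1',2,3$ with probabilities $\kappa,\kappa,\lambda,\lambda$, where $\lambda=1/2-\kappa\ge1/4$. Let $T_0$ be uniform on $(0,1)$ for label 1 and on $(1,2)$ otherwise. Given $X$, $T_0$ and the label $j$, let $Y=1-2A$ have mean $\mu_j(X)$, where $\mu_{1'}=-\mu_1$. Subjects with label $1$ or $1'$ form group 1 and are called \emph{rare}. Groups 2 and 3 are given by the labels. We disclose all labels at phase one, which can only help the statistician.

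Let $\varphi(x)=(x_d-1/2)\prod_{l=1}^d\exp[-1/\{x_l(1-x_l)\}]$ on $(0,1)^d$, and let $\varphi_Q$ be its copy rescaled to a cube $Q$, with the same height. For signs $\zeta=(\zeta_Q)$ on the cubes of side $t$, put $\Psi_t[\zeta]=\sum_Q\zeta_Q\varphi_Q$. Each $\mu_j$ will be a multiple of some $\Psi_t[\zeta]$, with amplitude at most $\eta t^{s_j}$ for a small $\eta$. Its H\"older norm of order $s_j$ is then $O(\eta)$.

With $\bar\mu=\lambda(\mu_2+\mu_3)$, we have
\[
\pi_a=\frac{1+(-1)^a\bar\mu}2,\qquad\kappa^{-1}F_a(t\mid\cdot)=t\,\frac{1+(-1)^a\mu_1}{1+(-1)^a\bar\mu}\quad(t\le1).
\]
The same observed law arises if $T_0^a$ is drawn from $F_a(\cdot\mid X)$, independently of $A$ given $X$. So it belongs to $\mathcal P$ for small $\eta$, and \eqref{eq:id} becomes
\begin{equation}\label{eq:Gamma}
\frac\Delta\kappa=\int\Gamma(\mu_1,\mu_2,\mu_3)-1,\qquad\Gamma(\mu)=\frac{1+\mu_1}{1+\lambda(\mu_2+\mu_3)} .
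\end{equation}
Each $\mu_j$ integrates to zero in the last coordinate, which belongs to $Z$. Hence the law of the phase-one data does not depend on the $\mu_j$. Given those data, the values of $Z$ are independent, with densities $1+Y\mu_j(V,\cdot)\in[1/2,3/2]$.

\paragraph{Step 2: reduction to posterior means.}
We compare two priors, called $+$ and $-$. Stop the design after $20n$ measurements, which alters its course with probability at most $1/20$. For case-cohort designs no stopping is needed. We may also reveal $Z$ for further subjects at no cost.

Number the subjects $t=1,2,\dots$ in the order in which $Z$ is revealed. Let $m_t^\pm$ be the posterior mean of the function $\mu_j$ for the label of subject $t$, given the past. Selection probabilities depend only on the past and cancel from the posterior, so the likelihood is the product of $1+Y\mu_j(X)$ over the revealed subjects. The predictive density of $Z_t$ is $1+Y_tm_t^\pm(V_t,\cdot)\in[1/2,3/2]$. By the chain rule, the Kullback--Leibler divergence between the two laws of all revealed data satisfies
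\begin{equation}\label{eq:KL}
\KL\lesssim\E_+\sum_t\{m_t^+(X_t)-m_t^-(X_t)\}^2 .
\end{equation}

Suppose that $\KL\le1/50$ and that the two prior means of $\Delta/\kappa$ differ by $\varsigma$. Suppose also that each prior puts mass at least $9/10$ within $\varsigma/4$ of its mean. By Pinsker's inequality, the two laws for the unstopped design are within $1/5$ in total variation. The test that picks the prior mean nearer to $\hat\Delta/\kappa$ thus has error probabilities summing to at least $4/5$. Under one of the priors, therefore, $|\hat\Delta-\Delta|/\kappa\ge\varsigma/4$ with probability at least $3/10$. The risk is then $\gtrsim\varsigma$.

We will also use occupancy bounds at one or two scales $u$. With probability $1-O(1/N)$, every cube of side $u$ in $[0,1]^p$ contains $O(\Lambda(1\vee Nu^p))$ subjects and $O(\Lambda(1\vee Du^p))$ rare subjects. The same holds in $[0,1]^d$, with $d$ in place of $p$. This follows from Chernoff's bound for the cube containing a given subject and a union bound over subjects. Failure of these bounds contributes $O(\eta^2)$ to \eqref{eq:KL}, since there are at most $N$ summands. The bounds in $[0,1]^p$ depend only on phase-one data.

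\paragraph{Step 3: the rate $r_1$.}
Consider $\mu_1=\pm\theta_1\Psi_h[\zeta]$, $\mu_2=\theta_2\Psi_h[\zeta]$ and $\mu_3=0$, for a dyadic $h$. Reflecting a cube in the last coordinate changes the sign of its bump, so \eqref{eq:Gamma} does not depend on $\zeta$. Its two values differ by
\begin{equation}\label{eq:sep2}
\Big|2\theta_1\int\frac{\varphi}{1+\lambda\theta_2\varphi}\Big|=2\lambda\theta_1\theta_2\int\frac{\varphi^2}{1+\lambda\theta_2\varphi}\asymp\theta_1\theta_2 .
\end{equation}
Take $h=1$, $\zeta=1$, $\theta_1=\eta r_1$ and $\theta_2=\eta$. Only rare subjects contribute to \eqref{eq:KL}, so $\KL\lesssim\eta^2r_1^2(n\wedge D)=\eta^2$. The risk is thus $\gtrsim r_1$. In particular, it is $\gtrsim D^{-1/2}$ for every design.

\paragraph{Step 4: the rates $r_2$, $r_3$, $r_4$ and $\rc$.}
Use the same family with independent uniform signs $\zeta_Q$, $\theta_1=\eta h^\beta$ and $\theta_2=\eta h^\alpha$. By \eqref{eq:sep2}, $\varsigma\asymp\eta^2h^s$. For a subject $t$ in group 1 or 2, let $k_t$ count the previously revealed members of the other of these two groups in the cube $Q$ containing $X_t$. Put $k_t=0$ in group 3.

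For a subject in group 2, the posterior log odds of $\zeta_Q$ under the two priors differ by $O(\theta_1k_t)$. For a rare subject, the posterior log odds of $\zeta_Q$ under $+$ and of $-\zeta_Q$ under $-$ differ by $O(\theta_2k_t)$. In both cases,
\begin{equation}\label{eq:pair}
|m_t^+(X_t)-m_t^-(X_t)|\lesssim\eta^2h^sk_t .
\end{equation}
For each rate $r$ below, take $h$ to be the largest dyadic number with $h^s\le r$. By Step 3 we may assume that $r\ge r_1$.

\emph{The rate $r_2$.} Here $n^2h^{2s+q}\asymp1$, and $r_2\ge n^{-1/2}$ gives $nh^q\lesssim1$. The count $k_t$ is at most the number of earlier subjects whose $Z$ shares a cube of side $h$ with $Z_t$. Each $Z$ has conditional density at most $3/2$, so $\E_+k_t^2\lesssim nh^q+(nh^q)^2$. Thus $\KL\lesssim\eta^4$, and a small constant $\eta$ suffices.

\emph{The rates $\rc$ and $r_3$.} For a case-cohort design with $n\ge D$, we have $nDh^{2s+d}\asymp1$, and $\rc\ge D^{-1/2}$; we may assume that $\rc$ equals its second term. Then $Dh^d\le nh^d\lesssim1$. Reveal all rare subjects and then the subcohort. Given $\zeta$, subjects are independent and the rare ones have uniform $X$. So $\E_+\sum_tk_t^2\lesssim n\{Dh^d+(Dh^d)^2\}$ and $\KL\lesssim\eta^4$. This proves the lower bound in Theorem \ref{thm:cc}. Taking $n=N$ and measuring everybody gives the lower bound $r_3$ for all designs.

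\emph{The rate $r_4$.} Here $nh^{2s}\phi_D(h)\asymp1$, and $r_4\ge n^{-1/2}$ gives $Dh^d\le\phi_D(h)\lesssim1$. Reveal all rare subjects and then run the design. When the occupancy bounds for rare subjects hold, $k_t\lesssim\Lambda$ and $\E_+(k_t\mid\text{past})\lesssim\Lambda\phi_D(h)$. Hence $\KL\lesssim\eta^2+\eta^4\Lambda^2$. With $\eta$ a small multiple of $\Lambda^{-1/2}$, the risk is $\gtrsim r_4/\Lambda$.

\paragraph{Step 5: two-scale priors.}
Let $\gamma=\beta$ for sequential designs and $\gamma=\alpha$ for one-wave designs. Put $\epsilon=r_5(\gamma)/2$. By Step 4 we may assume that $\epsilon>r_4$. Condition (C5$_\gamma$) fails at $\epsilon$. After decreasing $y$ if necessary, we obtain $y\le z\le1$ with
\begin{equation}\label{eq:yz}
y^{2\alpha+\beta-\gamma}z^\gamma=\epsilon,\qquad n\epsilon^2\phi_N(y)\phi_D(z)<1 .
\end{equation}
With $h=\epsilon^{1/s}\le y$, condition (C4) gives
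\[
\phi_N(y)\phi_D(z)<\phi_D(h)\le\min\{\phi_N(y),\phi_D(z)\}.
\]
So both factors are below one, and in particular $Ny^d<1$ and $Dz^d<1$. Replace $z$ and $y$ by the largest dyadic numbers not exceeding $z$ and $y/2$. Then $y\le z/2$, the inequalities persist, and the equality in \eqref{eq:yz} holds up to constants.

Draw independent uniform signs $\zeta_Q$ on the \emph{coarse} cubes of side $z$, and $\omega_{Q'}$ on the \emph{fine} cubes of side $y$. For $Q'\subset Q$, let $\omega'_{Q'}$ be $\omega_{Q'}\zeta_Q$ times the sign of $\varphi_Q$ on $Q'$. Define
\[
\begin{array}{llll}
\gamma=\beta:&\mu_1=\pm\eta z^\beta\Psi_z[\zeta],&\mu_2=\eta y^\alpha\Psi_y[\omega'],&\mu_3=\eta y^\alpha\Psi_y[\omega];\\[3pt]
\gamma=\alpha:&\mu_1=\eta y^\beta\Psi_y[\omega],&\mu_2=\eta y^\alpha\Psi_y[\omega'],&\mu_3=\pm\eta z^\alpha\Psi_z[\zeta].
\end{array}
\]
We use the first line for sequential designs and the second for one-wave designs. The group carrying the sign $\pm$ is the coarse group, and the other two are the fine groups. We take $\eta$ to be a small multiple of $\Lambda^{-2/3}$.

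At almost every $x$, the numbers $a_j=|\mu_j(x)|$ are positive and nonrandom. The signs of $\mu_1(x),\mu_2(x),\mu_3(x)$ are uniform on the four vectors with product $\pm1$. The two prior means of $\Gamma$ at $x$ therefore differ by
\[
\frac14\sum_{e\in\{-1,1\}^3}e_1e_2e_3\,\Gamma(e_1a_1,e_2a_2,e_3a_3)
=\frac14\int_{\prod_j[-a_j,a_j]}\partial_1\partial_2\partial_3\Gamma\ \gtrsim\ a_1a_2a_3,
\]
because $\partial_1\partial_2\partial_3\Gamma=2\lambda^2(1+\bar\mu)^{-3}$. The integral $\int|\Psi_z|\Psi_y^2$ depends only on the dyadic ratio $z/y$. It is positive, and it tends to $\int|\varphi|\int\varphi^2>0$ as the ratio grows. Hence $\varsigma\gtrsim\eta^3\epsilon\asymp\epsilon/\Lambda^2$.

Under either prior, $\int\Gamma$ is a sum of $z^{-d}$ independent variables of order $z^d$, so its variance is $O(z^d)=O(1/D)$. If $\varsigma$ exceeds a large multiple of $D^{-1/2}$, Chebyshev's inequality gives the concentration required in Step 2. If it does not, Step 3 already shows that the risk is $\gtrsim\varsigma$. It remains to prove that
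\begin{equation}\label{eq:goal}
\KL\lesssim\eta^2+\eta^6\Lambda^4 .
\end{equation}

Let subject $t$ belong to a fine group, with $X_t\in Q'\subset Q$. Let $\bar m_t(e)$ be the posterior mean of its $\mu_j$ at $X_t$, given the past and $\zeta_Q=e$. This involves only the fine groups, so it is the same under both priors. The fine groups also contribute the same amount to the posterior log odds of $\zeta_Q$ under both priors. The coarse group contributes $\mathcal L_Q$ under $+$ and $-\mathcal L_Q$ under $-$, say. Therefore
\begin{equation}\label{eq:triple}
|m_t^+(X_t)-m_t^-(X_t)|\le(1\wedge|\mathcal L_Q|)\,|\bar m_t(1)-\bar m_t(-1)| .
\end{equation}

\paragraph{Step 6: proof of \eqref{eq:goal} for sequential designs.}
Reveal all rare subjects first. By symmetry of $\zeta$, they contribute nothing to \eqref{eq:KL}. Then run the design. For a later subject $t$, let $k_t$ count the rare subjects in its coarse cube. Let $j_t$ count the previously revealed members of groups 2 and 3 in its fine cube. Then $|\mathcal L_Q|\lesssim\eta z^\beta k_t$. Given $\zeta_Q$, the posterior log odds of $\omega_{Q'}$ are $O(\eta y^\alpha j_t)$, so $|\bar m_t(e)|\lesssim\eta^2y^{2\alpha}j_t$.

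Under the occupancy bounds, $k_t$ and $j_t$ are $O(\Lambda)$. The square of \eqref{eq:triple} is then $O(\eta^6\epsilon^2\Lambda^2k_tj_t)$. With sums over the subjects revealed by the design,
\[
\sum_tk_tj_t=\sum_{t}k_{t}\,\#\{t'>t:X_{t'}\text{ lies in the fine cube of }X_t\}.
\]
Condition on phase-one data satisfying the occupancy bounds in $[0,1]^p$. Given the past through step $t$, at most $O(\Lambda(1\vee Ny^p))$ later subjects have $V$ in the required cube. Whenever one of them is measured, its $Z$ falls in the required cube with conditional probability $O(y^q)$. So the count on the right has conditional mean $O(\Lambda\phi_N(y))$. Similarly, $\E_+(k_t\mid\text{past})\lesssim\Lambda\phi_D(z)$. There are at most $20n$ values of $t$, so
\[
\KL\lesssim\eta^2+\eta^6\Lambda^4n\epsilon^2\phi_N(y)\phi_D(z).
\]
By \eqref{eq:yz}, this gives \eqref{eq:goal}.

\paragraph{Step 7: proof of \eqref{eq:goal} for one-wave designs.}
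Reveal the selected members of group 3, then all rare subjects, and then all of group 2. The first stage contributes nothing to \eqref{eq:KL}, by symmetry of $\zeta$. The second contributes nothing because $\omega$ is independent of $\zeta$.

Let subject $t$ belong to group 2. If its fine cube contains no rare subject, the posterior of $\omega'_{Q'}$ given $\zeta_Q=e$ does not depend on $e$, and \eqref{eq:triple} vanishes. Otherwise, under the occupancy bounds, the posterior log odds of $\omega'_{Q'}$ given $\zeta_Q$ are $O(\eta y^\beta\Lambda)$, and $|\bar m_t(e)|\lesssim\eta^2y^s\Lambda$. Let $\Pi_Q$ count the pairs, consisting of a rare subject and a member of group 2, that share a fine cube inside $Q$. Under the occupancy bounds, the sum in \eqref{eq:KL} is at most a constant times
\begin{equation}\label{eq:onewave}
\eta^4y^{2s}\Lambda^2\sum_Q(1\wedge\mathcal L_Q^2)\,\Pi_Q .
\end{equation}

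Condition on the signs, on phase-one data satisfying the occupancy bounds in $[0,1]^p$, and on the selected set. Because the design has one wave, the values of $Z$ remain independent. Hence $\mathcal L_Q$ and $\Pi_Q$ are independent.

Let $B$ be the projection of $Q$ on $[0,1]^p$, and let $n_B$ count the selected subjects with $V\in B$. Put $\vartheta=\eta z^\alpha$. Then $\mathcal L_Q$ is a sum of at most $n_B$ independent terms of the form
\[
\log\frac{1+Y\vartheta\varphi_Q(X)}{1-Y\vartheta\varphi_Q(X)} .
\]
Each has second moment $O(\vartheta^2z^q)$. Each also has mean $O(\vartheta^2z^q)$, because it integrates to zero over $Z$ and the density of $Z$ is $1+O(\vartheta)$. Since $1\wedge(u+u^2)\le2u$ for $u\ge0$, the conditional mean of $1\wedge\mathcal L_Q^2$ is $O(\vartheta^2z^qn_B)$.

The cube $B$ contains $O(\Lambda(1\vee Dz^p))$ rare subjects. Each of them has on average $O(\Lambda\phi_N(y))$ members of group 2 in its fine cube. So the sum of $\Pi_Q$ over the coarse cubes with projection $B$ has conditional mean $O(\Lambda^2(1\vee Dz^p)\phi_N(y))$. Since $\sum_Bn_B\le20n$, the mean of \eqref{eq:onewave} is at most a constant times
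\[
\eta^6\Lambda^4\,n\,y^{2s}z^{2\alpha}\phi_N(y)\phi_D(z)\lesssim\eta^6\Lambda^4 .
\]
This gives \eqref{eq:goal}. Steps 3 to 7 together prove the lower bounds in Theorems \ref{thm:seq} and \ref{thm:one}. \qed

\section{Proof of Corollaries \ref{cor:gap} and \ref{cor:cc}}\label{app:cor}

\paragraph{Corollary \ref{cor:gap}.}
The first statement is immediate. Let $\beta<\alpha$, and put $h=n^{-1/(2s+q)}$ and $\epsilon=h^s$, so that $nh^q=R$. For a small $e>0$, put
\[
z=n^{-e},\qquad y=hz^{-(2\alpha+q)/(2s+q)},\qquad N=\lfloor y^{-p}\rfloor,\qquad D=z^{-p}.
\]
Since $s<2\alpha$, we can choose $e$ and $e'>0$, not depending on $p$, so that $yn^{e'}\le\min\{z,h^{s/(2\alpha)}\}$. Direct calculation gives
\[
yz=hz^{2\beta/(2s+q)},\qquad\epsilon_1:=y^sz^\alpha=\epsilon\,n^{e\beta q/(2s+q)},\qquad n\phi_N(y)\phi_D(z)=n(yz)^q=\epsilon_1^{-2}.
\]
Thus (C5$_\alpha$) fails at every accuracy below $\epsilon_1$, and $\ro\ge\epsilon_1$.

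We check that $\rs\le\epsilon$ for large $p$ and $n$. Conditions (C2) and (C4) follow from $nh^q=R$. Condition (C1) holds, as do $n\le N$ and $D\le N/4$. Condition (C3) holds because $DNh^d\asymp\{h/(yz)\}^ph^q$, and $h/(yz)$ is a positive power of $n$. Finally, let $y'\le z'\le1$ satisfy $(y')^{2\alpha}(z')^\beta\ge\epsilon$. Then $y'\ge h^{s/(2\alpha)}\ge yn^{e'}$, so $\phi_N(y')\ge n^{e'p}h^q/2\ge1$, while $\phi_D(z')\ge h^q$. Hence (C5$_\beta$) holds. \qed

\paragraph{Corollary \ref{cor:cc}.}
Take $n=2D$. If $p\le q+2s$, then $2s+d\le2(2s+q)$ and $r_4\asymp D^{-2s/(2s+d)}$. So $\rs\ge r_1\vee r_4\asymp\rc$, and Theorems \ref{thm:seq} and \ref{thm:cc} give the first statement.

If $p>q+2s$, then $\rc\asymp D^{-2s/(2s+d)}$, and each of $r_1,\dots,r_4$ is smaller by a power of $D$. For $y\le z$ with $y^sz^\alpha\ge\epsilon$, we have $yz\ge\epsilon^{2/(2\alpha+\beta)}\ge\epsilon^{4/(3s)}$. Hence $n\phi_N(y)\phi_D(z)\ge D^3\epsilon^{4d/(3s)}$, which gives $r_5(\alpha)\le D^{-9s/(6s+4d)}$. This too is smaller than $\rc$ by a power of $D$. Theorems \ref{thm:one} and \ref{thm:cc} give the second statement. \qed

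\end{document}
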